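\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{\Large Bounding Hierarchy-Free Approximations of Bilevel Programs Without Differentiation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li, Yu, Liu, Wang, and Nie that the $T$-step Cournot game and the $T$-step monopoly model approximate a bilevel program with equilibrium constraints up to an error exponentially small in $T$. The original proof tracks the Jacobian of the followers' dynamics. Ours compares objective values, obtains both bounds from one inequality, and takes no derivative. It also proves more. If the dynamics contract by the factor $\eta^{1/2}$, the Cournot gap improves from $O(\eta^{T/2})$ to $O(\eta^T)$ and the monopoly gap from $O((T+1)\eta^{T/2})$ to $O(\eta^{T/2})$. A one-dimensional example shows that the new rates and their numerical constants are optimal.
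\end{abstract}

\section{Introduction}

A planner who sets tolls or capacities must allow for the equilibrium that self-interested users will reach in response. Such decisions are modeled by a bilevel program with equilibrium constraints \citep{luo1996},
\begin{equation}
\begin{split}
\min_{x\in\X,\ y\in\Y}~~&l(x,y),\\
\text{s.t.}~~&\langle f(x,y),\,y'-y\rangle\ge 0,\quad\forall y'\in\Y,
\end{split}
\label{eq:bilevel}
\end{equation}
where $\X\subseteq\R^m$, $\Y\subseteq\R^n$, $l:\X\times\Y\to\R$, and $f:\X\times\Y\to\R^n$. The leader chooses $x$, and the variational inequality (VI) describes the equilibrium of the followers.

\citet{li2023} proposed to bracket the optimal value of Problem \eqref{eq:bilevel} between the values of two single-level problems, in which the followers take only $T$ steps toward equilibrium. Their main theorem states that both ends of the bracket converge exponentially fast. Its proof, the only one we know, estimates the error in the leader's gradient, converts it into an error in the leader's decision, and converts that into an error in value. Most of the work goes into the first step, although the conclusion mentions neither gradients nor distances. This suggests a question: \textit{can the values be compared directly?}

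\textbf{Our contribution.} We show that they can. (1) We prove the theorem, with its stated constants, from Banach's fixed-point theorem and the basic properties of Euclidean projection. (2) The same argument gives better bounds under weaker assumptions: no function needs to be differentiable, and the monopoly bound needs no convexity of the objective. (3) We show that the improved bounds are sharp.

\textbf{Organization.} Section \ref{sec:background} recalls the models and the theorem, and Section \ref{sec:challenges} reviews earlier arguments. Section \ref{sec:motivation} isolates the idea in a duopoly. Section \ref{sec:main} states our bounds and deduces the original ones, Section \ref{sec:examples} examines their sharpness, and Section \ref{sec:conclusion} concludes. The complete proof is Appendix \ref{app:proofs}.

\textbf{Notation.} Norms are Euclidean, $T\ge0$ is an integer, and $0^0=1$. The projection onto $\Y$ is $\Pi$. A function $g$ on a convex set is $\mu$-strongly convex, with $\mu>0$, if
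\[
g((1-s)x+sx')\le(1-s)g(x)+sg(x')-\tfrac{\mu}{2}s(1-s)\|x-x'\|^2
\]
for all $x,x'$ and $s\in[0,1]$. A map $F$ is $\gamma$-strongly monotone, with $\gamma>0$, if $\langle F(y)-F(y'),y-y'\rangle\ge\gamma\|y-y'\|^2$ for all $y,y'$.

\section{Background}
\label{sec:background}

We recall the two models of \citet{li2023} (Section \ref{sec:models}) and their guarantee (Section \ref{sec:original}). All references to that paper are to its arXiv version.

\subsection{Hierarchy-Free Models}
\label{sec:models}

For a step size $r>0$, one step of the followers' dynamics is\footnote{This is the form in Appendix B.1 of \citet{li2023}. Their Equation (3.2) has a misprint in the point being projected.}
\[
h(x,y)=\Pi\big(y-rf(x,y)\big).
\]
Let $h^{(T)}(x,\cdot)$ be the $T$-fold iterate of $h(x,\cdot)$. Let $y^*(x)$ be the solution to the VI in \eqref{eq:bilevel}, which exists and is unique under the assumptions below (Lemma \ref{lem:followers}). We write
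\[
l^*(x)=l(x,y^*(x)),\qquad l^{(T)}(x,y)=l(x,h^{(T)}(x,y)).
\]
Problem \eqref{eq:bilevel} then asks for a minimizer $x^*$ of $l^*$ on $\X$.

\textbf{$T$-step Cournot game.} A solution is a pair $(\bar x,\bar y)$ with
\begin{equation}
\bar x\in\argmin_{x\in\X}~l^{(T)}(x,\bar y),\qquad \bar y=y^*(\bar x).
\label{eq:cournot}
\end{equation}
Its gap is $\bar\delta^T=l^{(T)}(\bar x,\bar y)-l^*(x^*)$.

\textbf{$T$-step monopoly model.} A solution is a pair
\begin{equation}
(\hat x,\hat y)\in\argmin_{x\in\X,\ y\in\Y}~l^{(T)}(x,y).
\label{eq:monopoly}
\end{equation}
Its gap is $\hat\delta^T=l^*(x^*)-l^{(T)}(\hat x,\hat y)$.

\subsection{The Approximation Theorem}
\label{sec:original}

\begin{theorem}[{\citealp[Theorem 5.7]{li2023}}]
\label{thm:original}
Let $\X$ and $\Y$ be closed and convex, let $l$ and $h$ be $C^2$, and let $f$ be $C^1$. Suppose that, on $\X\times\Y$, the norms of
\[
\nabla_x l,\ \nabla_y l,\ \nabla_{xy}l,\ \nabla_{yy}l;\qquad
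\nabla_x f,\ \nabla_y f;\qquad
\nabla_x h,\ \nabla_{xy}h,\ \nabla_{yy}h
\]
are at most $G_x,G_y,G_{xy},G_{yy}$; $L_x,L_y$; $H_x,H_{xy},H_{yy}$, respectively. Suppose also that every $f(x,\cdot)$ is $\gamma$-strongly monotone, that $r<2\gamma/L_y^2$, and that $l^*$ is $\mu$-strongly convex with minimizer $x^*$. Normalize $\mu=\gamma=1$, and set $\eta=1-2\gamma r+r^2L_y^2$ and $G_l=G_x+L_xG_y$. Then every solution to \eqref{eq:cournot} satisfies
\begin{equation}
0\le\bar\delta^T\le G_lG_yL_x\,\eta^{T/2}.
\label{eq:old-cournot}
\end{equation}
If $d_{\max}=\diam(\Y)<\infty$, then every solution to \eqref{eq:monopoly} satisfies
\begin{equation}
0\le\hat\delta^T\le MG_l\,\eta^{T/2}+G_yd_{\max}(1+H_{xy}+L_xH_{yy})(T+1)\,\eta^{T/2},
\label{eq:old-monopoly}
\end{equation}
where $M=2G_yL_x+G_{xy}d_{\max}+2L_xG_{yy}d_{\max}+G_yH_x$.
\end{theorem}

\section{Challenges}
\label{sec:challenges}

The effect of stopping the followers after $T$ steps can be measured through derivatives or through values. We discuss the two routes in turn.

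\subsection{Comparing Derivatives}

\citet{li2023} insert the first-order conditions of the two models into the strong convexity inequality for $l^*$. This leaves them with the task of bounding $\nabla_xh^{(T)}-\nabla y^*$. They differentiate the fixed-point equation implicitly and unroll two matrix recursions, one started at equilibrium and one started at an arbitrary point. The second accumulates an error at every step, which is the source of $H_{xy}$, $H_{yy}$, and the factor $T+1$ in \eqref{eq:old-monopoly}. Estimates of this kind are central to the analysis of unrolled differentiation; see \citet{grazzi2020} and, more recently, \citet{mehmood2026} and \citet{zhang2026}.

\subsection{Comparing Values}

\textbf{\textit{Uniform approximation.}} For a prescribed initialization, \citet[Theorem 3.2]{franceschi2018} deduced convergence of optimal values from uniform convergence of the lower-level iterates and Lipschitz continuity of the upper-level objective. Our monopoly bound is a quantitative form of that argument with the initialization left free. Optimization over the initialization was also studied by \citet{liu2021} and \citet{bolte2025}.

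\textbf{\textit{Stable versus optimal points.}} In performative prediction, \citet{perdomo2020} showed that a decision that is optimal against the response it induces lies near a true optimum. They weighed a Lipschitz bound on the response against strong convexity of the loss with the response frozen. Their setting parallels the Cournot game with $T=0$, and our Cournot argument uses the same balance. Related equilibria for $T>0$ appear in \citet{vicol2022} and \citet{arbel2022}.

\textbf{Our approach.} We follow the second route, which requires attention to two points. The Cournot bound allows $\Y$ to be unbounded, so uniform approximation is unavailable. Moreover, only $l^*$ is assumed strongly convex, and the leader's objective $l^{(T)}(\cdot,\bar y)$ carries no convexity assumption. We therefore use an error bound that vanishes at equilibrium, and apply it to small deviations of the leader.

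\section{Motivation}
\label{sec:motivation}

Consider the duopoly studied by \citet{li2023}, with outputs in $\X=\Y=[0,1]$. Here $l(x,y)=-x(1-x-y)$ is the leader's negative profit, $f(x,y)=x+2y-1$, and $r=0.4$. Then $h(x,y)=0.2y+0.4(1-x)$, $y^*(x)=(1-x)/2$, and $l^*(x)=\frac12(x-\frac12)^2-\frac18$. Writing $p=0.2^T$, we have
\begin{equation}
l^{(T)}(x,y)=l^*(x)+p\,x\,\big(y-y^*(x)\big).
\label{eq:duopoly}
\end{equation}
The monopoly solution is $(\hat x,\hat y)=(1/2,0)$. In the Cournot game, the leader's problem is convex, and its optimality condition at $y=y^*(x)$ gives $\bar x=1/(2+p)$. Hence
\begin{equation}
\bar\delta^T=\frac{p^2}{8(2+p)^2},\qquad \hat\delta^T=\frac p8.
\label{eq:duopoly-gaps}
\end{equation}

\textbf{A key observation.} The error in \eqref{eq:duopoly} is proportional to the followers' initial distance from equilibrium. A monopolist can make this distance large, and gains an amount of order $p$. A Cournot leader who moves from $\bar x$ to $x$ creates a distance proportional to $|x-\bar x|$ only. The error then acts as a tilt of slope $O(p)$ on a parabola, and costs $O(p^2)$.

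\section{Main Results}
\label{sec:main}

The observation carries over to Problem \eqref{eq:bilevel} under two assumptions.

\begin{assumption}
\label{ass:upper}
The set $\X$ is convex, and $l(x,\cdot)$ is $G_y$-Lipschitz for every $x\in\X$.
\end{assumption}

\begin{assumption}
\label{ass:lower}
The set $\Y$ is nonempty, closed, and convex. Every $f(x,\cdot)$ is $\gamma$-strongly monotone and $L_y$-Lipschitz, every $f(\cdot,y)$ is $L_x$-Lipschitz, and $0<r<2\gamma/L_y^2$.
\end{assumption}

If $\Y$ is a single point, then $l^{(T)}(x,y)=l^*(x)$ and both gaps vanish, so we set this case aside. Otherwise $\gamma\le L_y$, and $\eta=1-2\gamma r+r^2L_y^2$ lies in $[0,1)$. The counterpart of \eqref{eq:duopoly} is the following inequality.

\begin{proposition}
\label{prop:key}
Under Assumptions \ref{ass:upper} and \ref{ass:lower}, for all $x\in\X$ and $y\in\Y$,
\begin{equation}
|l^{(T)}(x,y)-l^*(x)|\le G_y\,\eta^{T/2}\,\|y-y^*(x)\|.
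\label{eq:key}
\end{equation}
\end{proposition}
\begin{proof}
This is immediate once $h(x,\cdot)$ is known to be a contraction; see Appendix \ref{app:key}.
\end{proof}

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{ass:upper} and \ref{ass:lower}, let $x^*$ minimize $l^*$ on $\X$.
\begin{enumerate}
\item[(i)] If $l^*$ is $\mu$-strongly convex, then every solution to \eqref{eq:cournot} satisfies
\begin{equation}
0\le\bar\delta^T\le\frac{G_y^2L_x^2}{2\mu\gamma^2}\,\eta^T.
\label{eq:new-cournot}
\end{equation}
\item[(ii)] If $d_{\max}=\diam(\Y)<\infty$, then every solution to \eqref{eq:monopoly} satisfies
\begin{equation}
0\le\hat\delta^T\le G_yd_{\max}\,\eta^{T/2}.
\label{eq:new-monopoly}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:main} obtains (i) by setting $y=\bar y$ in \eqref{eq:key}, and (ii) by setting $y=\hat y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:original}]
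Since $\X$ and $\Y$ are convex, the bounds on $\nabla_yl$, $\nabla_yf$, and $\nabla_xf$ give the Lipschitz conditions in Assumptions \ref{ass:upper} and \ref{ass:lower}. Thus Theorem \ref{thm:main} applies. With $\mu=\gamma=1$, the right side of \eqref{eq:new-cournot} is $\frac12(G_yL_x\eta^{T/2})^2$, and $G_yL_x\eta^{T/2}\le G_l$ yields \eqref{eq:old-cournot}. The right side of \eqref{eq:new-monopoly} is at most the second summand in \eqref{eq:old-monopoly}, and the first summand is nonnegative.
\end{proof}

\textbf{Comparison.} Our proof shares with the original the two classical facts in Lemma \ref{lem:followers} and the feasibility argument for the signs of the gaps. It dispenses with implicit differentiation, the first-order conditions of the models, both matrix recursions, and the estimate of $\|\hat x-x^*\|$. Accordingly, the six constants $G_x$, $G_{xy}$, $G_{yy}$, $H_x$, $H_{xy}$, and $H_{yy}$ disappear. Theorem \ref{thm:main} also covers boxes and simplices $\Y$ when the projection makes $h$ nonsmooth.

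\textbf{Extensions.} Appendix \ref{app:more} shows that the upper bounds remain valid at stationary points of the two models and for other dynamics.

\section{Examples}
\label{sec:examples}

Table \ref{tab:duopoly} evaluates the duopoly gaps \eqref{eq:duopoly-gaps}, for which $\eta=0.04$. The corresponding profits, $1/8-\bar\delta^T$ and $1/8+\hat\delta^T$, agree with Table 1 of \citet{li2023}. The Cournot profits there settle visibly sooner than the monopoly profits, as the two exponents in Theorem \ref{thm:main} predict.

\begin{table}[ht]
\centering
\caption{Gaps of the two models in the duopoly.}
\label{tab:duopoly}
\small
\begin{tabular}{cccccc}
\toprule
$T$&0&1&2&3&4\\
\midrule
$\bar\delta^T$&$1.39\cdot10^{-2}$&$1.03\cdot10^{-3}$&$4.81\cdot10^{-5}$&$1.98\cdot10^{-6}$&$7.99\cdot10^{-8}$\\
$\hat\delta^T$&$1.25\cdot10^{-1}$&$2.50\cdot10^{-2}$&$5.00\cdot10^{-3}$&$1.00\cdot10^{-3}$&$2.00\cdot10^{-4}$\\
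\bottomrule
\end{tabular}
\end{table}

The next example shows that, for any $T$, neither bound in Theorem \ref{thm:main} can be multiplied by a constant smaller than one, even under all the hypotheses of Theorem \ref{thm:original}.

\begin{example}[Sharpness]
Let $a>0$ and $0<r<1$, and take
\[
\X=\Y=[-a,1],\qquad f(x,y)=y-x,\qquad l(x,y)=\tfrac12x^2+y-x.
\]
Then $h(x,y)=(1-r)y+rx$, $y^*(x)=x$, $l^*(x)=x^2/2$, and $x^*=0$. The hypotheses of Theorem \ref{thm:original} hold with $\mu=\gamma=G_y=L_x=L_y=1$, $\eta=(1-r)^2$, and $d_{\max}=a+1$. Since
\[
l^{(T)}(x,y)=\tfrac12x^2+\eta^{T/2}(y-x),
\]
the leader's best choice is $x=\eta^{T/2}$ for every $y$. The Cournot solution has $\bar y=\eta^{T/2}$ and the monopoly solution has $\hat y=-a$, so
\[
\bar\delta^T=\tfrac12\eta^T,\qquad \hat\delta^T=a\,\eta^{T/2}+\tfrac12\eta^T.
\]
The first gap equals the bound \eqref{eq:new-cournot}. The second is at least $a/(a+1)$ times the bound \eqref{eq:new-monopoly}, and $a$ can be arbitrarily large.
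\end{example}

\section{Conclusion}
\label{sec:conclusion}

Both guarantees for the hierarchy-free models come from one fact: the error in the leader's cost is at most a geometrically small multiple of the followers' initial distance from equilibrium. In the monopoly model that distance is limited by the size of $\Y$. In the Cournot game it is limited by the size of the leader's own deviation, which doubles the exponent. Derivatives are useful for computing solutions to the two models, but they are not needed to bound the gaps.

\appendix

\section{Proofs in Section \ref{sec:main}}
\label{app:proofs}

We use the following textbook facts about a nonempty closed convex set $\Y\subseteq\R^n$. A contraction of $\Y$ into itself has exactly one fixed point. The projection $\Pi$ is $1$-Lipschitz. A point $y\in\Y$ equals $\Pi(z)$ if and only if $\langle y-z,y'-y\rangle\ge0$ for all $y'\in\Y$.

\subsection{Proof of Proposition \ref{prop:key}}
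\label{app:key}

The following lemma and its proof are classical \citep{dafermos1980,dafermos1988}; compare Propositions 3.1 and 3.2 and Lemma A.2 of \citet{li2023}.

\begin{lemma}
\label{lem:followers}
Under Assumption \ref{ass:lower}, (a) each $h(x,\cdot)$ is an $\eta^{1/2}$-contraction, and its fixed point is the unique solution $y^*(x)$ to the VI; (b) the map $y^*$ is $(L_x/\gamma)$-Lipschitz.
\end{lemma}

\begin{proof}
(a) Writing $u=y-y'$ and $v=f(x,y)-f(x,y')$, we have
\[
\|h(x,y)-h(x,y')\|^2\le\|u-rv\|^2=\|u\|^2-2r\langle u,v\rangle+r^2\|v\|^2\le\eta\|u\|^2.
\]
The characterization of $\Pi$, with $z=y-rf(x,y)$, shows that $y=h(x,y)$ exactly when $y$ solves the VI.

(b) Let $y=y^*(x)$ and $y'=y^*(x')$. The two VIs give $\langle f(x,y),y-y'\rangle\le0\le\langle f(x',y'),y-y'\rangle$. Therefore
\begin{align*}
\gamma\|y-y'\|^2&\le\langle f(x,y)-f(x,y'),y-y'\rangle\\
&\le\langle f(x',y')-f(x,y'),y-y'\rangle\le L_x\|x-x'\|\,\|y-y'\|.\qedhere
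\end{align*}
\end{proof}

By part (a), $\|h^{(T)}(x,y)-y^*(x)\|\le\eta^{T/2}\|y-y^*(x)\|$. Since $l(x,\cdot)$ is $G_y$-Lipschitz, \eqref{eq:key} follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Note that \eqref{eq:key} gives $l^{(T)}(x,y^*(x))=l^*(x)$ for every $x\in\X$.

\textbf{Part I: the Cournot game.} Put $\varepsilon=G_yL_x\eta^{T/2}/\gamma$. Since $\bar y=y^*(\bar x)$, we have $\bar\delta^T=l^*(\bar x)-l^*(x^*)\ge0$. The optimality of $\bar x$, followed by \eqref{eq:key} and Lemma \ref{lem:followers}(b), gives
\begin{equation}
l^*(\bar x)=l^{(T)}(\bar x,\bar y)\le l^{(T)}(x,\bar y)\le l^*(x)+\varepsilon\|x-\bar x\|,\qquad\forall x\in\X.
\label{eq:slope}
\end{equation}
Let $d=\|x^*-\bar x\|$ and $x_s=(1-s)\bar x+sx^*$ for $0<s\le1$. By \eqref{eq:slope} and strong convexity,
\[
-\varepsilon sd\le l^*(x_s)-l^*(\bar x)\le-s\bar\delta^T-\tfrac\mu2s(1-s)d^2.
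\]
Dividing by $s$ and letting $s\downarrow0$, we obtain
\[
\bar\delta^T\le\varepsilon d-\frac\mu2d^2\le\frac{\varepsilon^2}{2\mu},
\]
which is \eqref{eq:new-cournot}.

\textbf{Part II: the monopoly model.} The optimality of $(\hat x,\hat y)$ and that of $x^*$ give
\[
l^{(T)}(\hat x,\hat y)\le l^{(T)}(x^*,y^*(x^*))=l^*(x^*)\le l^*(\hat x).
\]
By \eqref{eq:key}, the two ends of this chain differ by at most $G_yd_{\max}\eta^{T/2}$, which proves \eqref{eq:new-monopoly}. \qed

\section{More Discussion on the Results in Section \ref{sec:main}}
\label{app:more}

\textbf{Related inequalities.} Inequality \eqref{eq:slope} says that $\bar x$ is an approximate minimizer of $l^*$ of the kind produced by the variational principle of \citet{ekeland1974}. The rest of Part I is the standard proof, in derivative-free form, that a strongly convex function satisfies the inequality of \citet{polyak1963}.

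\textbf{Stationary points.} The proof of \citet{li2023} uses only first-order conditions for its upper bounds, so those bounds also hold at stationary points. The same is true here. Suppose that $\bar y=y^*(\bar x)$, that $l^{(T)}(\cdot,\bar y)$ is differentiable at $\bar x$, and that $\langle\nabla_xl^{(T)}(\bar x,\bar y),x-\bar x\rangle\ge0$ for all $x\in\X$. Then the first inequality in \eqref{eq:slope} holds at $x=x_s$ up to an error $o(s)$. This error vanishes when we divide by $s$ and let $s\downarrow0$, so \eqref{eq:new-cournot} still holds. The upper bound in \eqref{eq:new-monopoly} uses only $l^*(x^*)\le l^*(\hat x)$ and \eqref{eq:key}, so it holds at every pair $(\hat x,\hat y)\in\X\times\Y$.

\textbf{Other dynamics.} The form of $h$ enters Appendix \ref{app:main} only through \eqref{eq:key}. Thus, if another method produces maps $h^{(T)}:\X\times\Y\to\Y$ with $\|h^{(T)}(x,y)-y^*(x)\|\le\rho_T\|y-y^*(x)\|$ for all $x$ and $y$, then Theorem \ref{thm:main} holds for it with $\rho_T$ in place of $\eta^{T/2}$.

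\begin{thebibliography}{99}
\small

\bibitem[Arbel and Mairal(2022)]{arbel2022}
M. Arbel and J. Mairal. Non-convex bilevel games with critical point selection maps. \emph{NeurIPS}, 2022. arXiv:2207.04888.

\bibitem[Bolte et al.(2025)]{bolte2025}
J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074, 2025.

\bibitem[Dafermos(1980)]{dafermos1980}
S. Dafermos. Traffic equilibrium and variational inequalities. \emph{Transportation Science}, 14:42--54, 1980.

\bibitem[Dafermos(1988)]{dafermos1988}
S. Dafermos. Sensitivity analysis in variational inequalities. \emph{Mathematics of Operations Research}, 13:421--434, 1988.

\bibitem[Ekeland(1974)]{ekeland1974}
I. Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47:324--353, 1974.

\bibitem[Franceschi et al.(2018)]{franceschi2018}
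L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. \emph{ICML}, 2018. arXiv:1806.04910.

\bibitem[Grazzi et al.(2020)]{grazzi2020}
R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo. On the iteration complexity of hypergradient computation. \emph{ICML}, 2020.

\bibitem[Li et al.(2023)]{li2023}
J. Li, J. Yu, B. Liu, Z. Wang, and Y. Nie. Achieving hierarchy-free approximation for bilevel programs with equilibrium constraints. arXiv:2302.09734, 2023. Conference version: \emph{ICML}, PMLR 202:20312--20335, 2023.

\bibitem[Liu et al.(2021)]{liu2021}
R. Liu, Y. Liu, S. Zeng, and J. Zhang. Towards gradient-based bilevel optimization with non-convex followers and beyond. \emph{NeurIPS}, 2021.

\bibitem[Luo et al.(1996)]{luo1996}
Z.-Q. Luo, J.-S. Pang, and D. Ralph. \emph{Mathematical Programs with Equilibrium Constraints}. Cambridge University Press, 1996.

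\bibitem[Mehmood et al.(2026)]{mehmood2026}
S. Mehmood, F. Knoll, and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

\bibitem[Perdomo et al.(2020)]{perdomo2020}
J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner, and M. Hardt. Performative prediction. \emph{ICML}, 2020. arXiv:2002.06673.

\bibitem[Polyak(1963)]{polyak1963}
B. T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3:864--878, 1963.

\bibitem[Vicol et al.(2022)]{vicol2022}
P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud, and R. Grosse. On implicit bias in overparameterized bilevel optimization. \emph{ICML}, 2022. arXiv:2212.14032.

\bibitem[Zhang and Razaviyayn(2026)]{zhang2026}
Y. Zhang and M. Razaviyayn. Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854, 2026.

\end{thebibliography}

\end{document}
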